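\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\half}{\tfrac12}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}

\begin{document}

\begin{center}
{\bf \Large When Does Mean-Field Learning Find\\[2pt]
Weakly Coupled Hidden Units?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{Abstract}
We ask whether the hidden units inferred by the mean field theory of Tyrcha and Hertz are the ones that generated the data. We treat Gaussian random networks of gain $g$ without hidden-to-hidden connections, and maximize the infinite-data objective over weak, dense networks of the correct size. The system size tends to infinity first. Then the ratio $\gamma$ of hidden to visible units tends to zero, with $g=c\,\gamma^{3/4}$. We prove that the visible couplings are recovered for every $c$, but that the hidden units undergo a transition. For $c<3^{1/4}/2$ the inferred units are principal components of the true ones, and the mean square error on their couplings is twice that of guessing zero. For $c>3^{1/4}$ the relative error vanishes. If the search is confined to a small neighborhood of the true network, the threshold for recovery is sharp, at an algebraic number $c\approx0.940$. One additional term in the objective gives recovery for every $c>0$.

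\section{Introduction}

Recordings from neural networks leave out most of the neurons, and this has prompted work on inference in kinetic Ising models with hidden units. Tyrcha and Hertz \cite{TH}, building on \cite{SJJ}, proposed a learning scheme in which the conditional distribution of the hidden states is replaced by a factorized one. Related approximations are studied in \cite{DR,BHTR}, the inference of hidden states at known couplings in \cite{BO}, and factorized schemes remain in use \cite{GS}. In the simulations of \cite{TH} the visible couplings were found accurately even when the others were not, and the limiting errors for long recordings were left open. Behind this lies a qualitative question. Is an inferred hidden unit an imperfect copy of a true one, or something else altogether?

Earlier work on static models gives a reason for doubt. Ilin and Valpola \cite{IV} found that in independent component analysis a factorized posterior favors orthogonal mixing vectors, and that this preference can outweigh the evidence for the true sources. The mechanism studied here is theirs. The same preference makes variational autoencoders select principal components \cite{RZM}. This is a theorem for linear Gaussian models \cite{Lucas}, where the likelihood is rotation invariant and so offers no resistance. For nonlinear decoders it takes the form of an explicit penalty in the limit of vanishing noise \cite{Reiz}. Other failures of factorized approximations are described in \cite{TS,GJM}.

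These results do not say which side wins in a large random network. The true coupling vectors there have cosines of order $N^{-1/2}$, so one might expect a preference for orthogonality to be harmless. In this paper we show that it can remove all resemblance between the inferred units and the true ones, and we find where this happens. We work with weak couplings, a small hidden fraction and no hidden-to-hidden connections. An expansion with errors uniform in the system size reduces learning to the choice of a basis, which is rewarded both for being localized and for diagonalizing a random matrix. An uncertainty inequality limits how far it can do both. The results are collected in Theorem~\ref{main}. We know of no earlier rigorous threshold for this competition with extensively many hidden units.

\section{Mean-field learning from unlimited data}

\subsection{Model}

There are $n$ visible units $s_i=\pm1$ and $m=\gamma n$ hidden units $\sigma_a=\pm1$. At each time step they are all updated independently, taking the values $\pm1$ with probabilities proportional to $\exp(\pm\text{field})$. Let $s^-,s,s^+$ be three consecutive visible states, and let $\sigma$ be the hidden state at the middle time. The fields that produce $s^+$ and $\sigma$ are
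\begin{equation}
H=Js+K\sigma,\qquad B=Ls^- .
\end{equation}
The couplings are independent centered Gaussians, with variance $g^2/n$ for $J$ and $L$ and $g^2/m$ for $K$. The mean-field simulations of \cite{TH} use this ensemble with $g=1$. Brackets $\av{\cdot}$ denote the stationary average at fixed couplings. We set
\begin{equation}
\lambda=\frac{g^2}{\gamma},\qquad \kappa=\frac{4g^4}{3\gamma^3}=\frac{4\lambda^2}{3\gamma},\qquad
G=K^TK=\lambda(I+\sqrt\gamma\,W).
\end{equation}

Throughout, $\kappa>0$ is fixed. A statement holds \emph{eventually} if, for every sufficiently small $\gamma$, its probability over the couplings tends to $1$ as $n\to\infty$. All estimates are meant in this sense. Constants in $O(\cdot)$ depend only on $\kappa$, and $o(1)$ denotes a quantity whose size is eventually below any given positive number. We may assume $n^{-1/4}\le\lambda^5$, and we have
\begin{equation}
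\gamma\asymp\lambda^2,\qquad g^2\asymp\lambda^3,\qquad ng^4\asymp\lambda^4m .
\end{equation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\off$ for the off-diagonal part of a matrix. The entrywise product obeys Schur's inequality $\|X\circ Y\|\le\|X\|\|Y\|$.

By the Marchenko--Pastur law and the convergence of extreme eigenvalues \cite{BS}, $\|W\|\le2+o(1)$, and the spectral distribution of $W$ approaches the semicircle law $d\nu=(2\pi)^{-1}\sqrt{4-x^2}\,dx$. Likewise $LL^T=g^2(I+O(\sqrt\gamma))$. The law of $W$ is invariant under orthogonal conjugation, and $K=UG^{1/2}$, where $U$ is a uniformly distributed $n\times m$ isometry independent of $G$.

\subsection{Objective function and errors}

A trial network $(\hat J,\hat K,\hat L)$ has the same architecture as the true one. Put $h=\hat Js$ and $\hat B=\hat Ls^-$. Each time step contributes to the objective of \cite{TH} the amount
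\begin{equation}
\mathcal A(\mu)=S[\mu]+\mu\cdot\hat B-\sum_a\log2\cosh\hat B_a+s^+\!\cdot\hat H-\sum_i\Lambda(\hat H_i,\Delta_i^2). \label{obj}
\end{equation}
Here $S[\mu]$ is the entropy of independent spins with magnetizations $\mu_a$, $\hat H=h+\hat K\mu$, and $\Delta_i^2=\sum_a\hat K_{ia}^2(1-\mu_a^2)$. With $Dx$ the standard Gaussian measure, $\Lambda(y,v)$ is
\begin{equation}
\int Dx\,\log2\cosh(y+\sqrt v\,x)\qquad\text{or}\qquad \log2\cosh y+\half v(1-\tanh^2y),
\end{equation}
for the full theory and for the truncation used in their simulations, respectively. With unlimited data, learning seeks the maximum of
\begin{equation}
A(\hat J,\hat K,\hat L)=\av{\max_\mu\mathcal A(\mu)} .
\end{equation}

The theory is intended for weak, dense couplings. Accordingly, we maximize over the \emph{admissible} networks, defined by
\begin{equation}
\|\hat J\|,\|\hat L\|\le3g,\quad \|\hat K\|\le3\sqrt\lambda,\quad
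\sum_a\hat K_{ia}^2\le9g^2,\quad |\hat K_{ia}|\le n^{-1/4}. \label{adm}
\end{equation}
The true network is admissible, and any larger constant could replace $3$. By Lindeberg's replacement argument, the exact factorized lower bound on the log likelihood differs from the Gaussian form of (\ref{obj}) by $O(\sum|\hat K_{ia}|^3)=O(\lambda^5m)$. This is smaller than the errors we keep, so our results hold for all three objectives.

Hidden units can be determined at best up to a signed permutation matrix $P$. The relative errors are therefore
\begin{equation}
\varepsilon_J=\frac{\|\hat J-J\|_F^2}{\|J\|_F^2},\quad
\varepsilon_K=\min_P\frac{\|\hat K-KP\|_F^2}{\|K\|_F^2},\quad
\varepsilon_L=\min_P\frac{\|\hat L-P^TL\|_F^2}{\|L\|_F^2}.
\end{equation}

\section{The objective at weak coupling}

Binary hidden units first reveal their orientation at eighth order in $K$, so we need $A$ to better than $\lambda^4$ per hidden unit. Since $n\to\infty$ first, we begin with bounds that do not depend on $n$.

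\subsection{Fluctuations in the stationary state}

Let $X$ list all spins at three consecutive times, let $X^j$ be $X$ with spin $j$ flipped, and put $\Gamma f=\sum_j[f(X^j)-f(X)]^2$. We first prove the Poincar\'e inequality
\begin{equation}
\Var f=O(\av{\Gamma f}). \label{poinc}
\end{equation}

The coupling matrix $T$ of the whole network has norm $O(\sqrt\lambda)$. Let $\mathbb E_x$ denote the average over the state that follows $x$, and let $1+\ell_j$ be the density of $\mathbb E_{x^j}$ relative to $\mathbb E_x$. Both are product measures, so
\[
\mathbb E_x\ell_j\ell_k=\prod_i(1+\alpha_{ij}\alpha_{ik})-1,
\]
where
\[
\alpha_{ij}=[\tanh(Tx^j)_i-\tanh(Tx)_i]\cosh(Tx)_i=-\frac{2T_{ij}x_j}{\cosh(Tx)_i}+O(T_{ij}^2).
\]
Thus $\|\alpha\|=O(\sqrt\lambda)$. The Gram matrix of the $\ell_j$ is dominated by $\sum_{p\ge1}(\alpha^T\alpha)^{\circ p}/p!$, because the extra terms in that sum, which have repeated indices $i$, are positive semidefinite. Its norm is therefore $O(\lambda)$. For a function $f$ of the next state this gives
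\[
\sum_j(\mathbb E_x\ell_jf)^2\le O(\lambda)\Var_xf,
\]
and the Efron--Stein inequality gives $\Var_xf\le\mathbb E_x\Gamma f$.

Hence $\bar f(x)=\mathbb E_xf$ satisfies $\av{\Gamma\bar f}\le O(\lambda)\av{\Gamma f}$ and $\Var f\le\av{\Gamma f}+\Var\bar f$. Iteration proves (\ref{poinc}) for functions of one time. If $f$ also depends on $x$, and possibly on an earlier state, then
\[
\bar f(x^j)-\bar f(x)=\mathbb E_x[\ell_jf(x,\cdot)]+\mathbb E_x[(1+\ell_j)(f(x^j,\cdot)-f(x,\cdot))].
\]
Cauchy--Schwarz now gives $\av{\Gamma\bar f}=O(\av{\Gamma f})$. Averaging out the last two times in turn proves (\ref{poinc}) in general.

We write $f=O_*(\beta)$ if $\av{|f|^k}\le C_k\beta^k$ for all $k$. The stationary law is invariant under $X\to-X$, so odd functions have mean zero. If $f$ is odd and $\Gamma f\le\beta^2$ everywhere, then (\ref{poinc}) applied to $f^k$ gives
\[
\av{f^{2k}}\le\av{f^k}^2+C_k\beta^2\av{(|f|+\beta)^{2k-2}},
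\]
and $f=O_*(\beta)$ follows by induction. Next, for a matrix $Y$ and a function $\phi$ with bounded second derivative, Taylor's formula gives
\[
\Gamma[v\cdot\phi(YX)]=O\Big(\|Y\|^2\sum_av_a^2\phi'((YX)_a)^2+\|Y\circ Y\|^2|v|^2\Big).
\]
Consequently, when $\|Y\|=O(1)$,
\begin{gather}
v\cdot YX\ \text{ and }\ v\cdot\tanh YX\ \text{ are }\ O_*(\|Y\||v|), \label{mom}\\
\|\Cov(\tanh YX-YX)\|=O(\|Y\|^6+\|Y\circ Y\|^2). \label{cub}
\end{gather}
Finally, each state is the sum of its conditional mean, whose covariance is $O(\lambda)$ by (\ref{mom}), and a noise term. The noises have variances $1-O(\lambda)$ and are uncorrelated across units and times. Thus
\begin{equation}
\|\Cov X-I\|=O(\sqrt\lambda). \label{cov}
\end{equation}
We use (\ref{mom}) and (\ref{cov}) below without further mention.

\subsection{Derivation of the expansion}

For an admissible network define
\begin{gather*}
\tilde J=\hat J-J,\qquad \hat G=\hat K^T\hat K,\qquad R=\off\hat G,\qquad Z=\hat K^TK,\qquad Q=ZZ^T,\\
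e=\|\hat K\hat K^T-KK^T\|_F,\qquad \Xi=\lambda^4m+e^2+\|\tilde J\|_F^2 .
\end{gather*}
We call a term \emph{negligible} if it is $O(\sqrt\lambda\,\Xi)$ uniformly over admissible networks. Examples are $\lambda^{9/2}m$ and $\lambda^{5/2}\sqrt{m\Xi}$. The sign $\simeq$ means equality up to negligible terms and terms independent of the trial network.

\paragraph{The rotation belonging to a trial network.}
We use the standard Procrustes alignment. Take a polar decomposition $U^T\hat K=CV$, with $C$ positive semidefinite and $V$ orthogonal. Then $\hat K=UCV+N$ with $U^TN=0$, and $\hat G=V^TC^2V+N^TN$. Expanding the squares gives
\begin{align*}
e^2&=\|C^2-G\|_F^2+2\tr(V^TC^2VN^TN)+\|N^TN\|_F^2\\
&=\|\hat G-V^TGV\|_F^2+2\tr(V^TGVN^TN).
\end{align*}
The eigenvalues of $G$ exceed $\lambda/2$, so $\|N\|_F\le e/\sqrt\lambda$. The identity $C^2-G=C(C-G^{1/2})+(C-G^{1/2})G^{1/2}$ gives $\|C-G^{1/2}\|_F=O(e/\sqrt\lambda)$. Hence
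\begin{equation}
\|\hat G-V^TGV\|_F\le e,\qquad \|\hat K-KV\|_F=O(e/\sqrt\lambda). \label{geo}
\end{equation}
Since $\|G-\lambda I\|_F=O(\lambda^2\sqrt m)$, it follows that
\begin{equation}
\|R\|_F,\ \ \|\hat G-\lambda I\|_F,\ \ \|Z-\lambda V^T\|_F,\ \ \lambda^{-1}\|Q-\lambda^2I\|_F\ =\ O(\sqrt\Xi). \label{small}
\end{equation}
Let $k_i=(KK^T)_{ii}$ and $\hat k_i=(\hat K\hat K^T)_{ii}$. The difference of these two matrices has rank at most $2m$, so
\begin{equation}
g^2\sum_i|\hat k_i-k_i|\le g^2\|\hat K\hat K^T-KK^T\|_*\le g^2\sqrt{2m}\,e, \label{diag}
\end{equation}
which is negligible.

\paragraph{The maximum over magnetizations.}
Write $\Lambda(y,v)=\log2+\half(y^2+v)-\varphi(y,v)$. For both choices of $\Lambda$ and for $0\le v\le1$, the second derivatives of $\varphi$ are bounded, and
\begin{equation}
\partial_y\varphi=O((|y|+\sqrt v)^3),\qquad |\partial_v\varphi|\le\min(1,y^2+v). \label{phi}
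\end{equation}
Put $u=\hat K^T(s^+-h)+\hat B$ and $\mathcal E(\mu)=\sum_i\varphi(\hat H_i,\Delta_i^2)$. Then (\ref{obj}) becomes
\begin{align*}
\mathcal A(\mu)={}&S[\mu]+\mu\cdot u-\half\mu^TR\mu+\mathcal E(\mu)\\
&+s^+\!\cdot h-\half|h|^2-\sum_a\log2\cosh\hat B_a-\half\tr\hat G-n\log2 .
\end{align*}
The Jacobians of $\hat H$ and $\Delta^2$ are $\hat K$ and $-2(\hat K\circ\hat K)\diag\mu$. The second derivatives of $\Delta^2$ contribute diagonal entries $O(\hat G_{aa})$ to the Hessian of $\mathcal E$. So this Hessian, like $R$, has norm $O(\lambda)$, and the Hessian of $\mathcal A$ is at most $-\half I$. The first two terms of $\mathcal A$ are stationary at $\bar\mu=\tanh u$. Therefore
\[
0\le\max\mathcal A-\mathcal A(\bar\mu)\le|R\bar\mu-\nabla\mathcal E(\bar\mu)|^2 .
\]

We have $u=YX$ for a matrix with $\|Y\|=O(\sqrt\lambda)$ whose columns have length $O(g)$. Thus, at $\bar\mu$,
\[
h_i=O_*(g),\qquad \hat H_i-h_i=O_*(\sqrt\lambda\,g),\qquad \hat k_i-\Delta_i^2=O_*(\lambda g^2).
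\]
It follows that $\av{|\nabla\mathcal E|^2}=O(\lambda ng^6+\lambda^2ng^4)$, and also $\av{|R\bar\mu|^2}=O(\lambda\|R\|_F^2)$. Both are negligible. By (\ref{phi}), $\av{\mathcal E(\bar\mu)}$ differs from the constant $\sum_i\av{\varphi((Js)_i,k_i)}$ by
\[
O\Big(\sqrt\lambda\,ng^4+g^3\sqrt n\,\|\tilde J\|_F+g^2\sum_i|\hat k_i-k_i|\Big),
\]
which is negligible too. We are left with $A\simeq A_1+A_2+A_3$, where
\begin{gather*}
A_1=\av{s^+\!\cdot h-\half|h|^2},\qquad A_2=-\half\av{\bar\mu^TR\bar\mu},\\
A_3=\sum_a\av{\log\cosh u_a-\log\cosh\hat B_a}-\half\tr\hat G .
\end{gather*}

\paragraph{The visible term.}
Let $r=\tanh H-H$, so that $\av{|r|^2}=O(ng^6)=O(\lambda^7m)$. Averaging over $s^+$ gives
\[
A_1\simeq\av{(K\sigma+r)\cdot\tilde Js}-\half\av{|\tilde Js|^2}.
\]
The term containing $r$ is negligible. Given the preceding state, $\sigma$ and $s$ are independent, with means $\tanh B$ and $\tanh H^-$, where $H^-$ is the preceding visible field. Thus
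\[
\av{K\sigma\cdot\tilde Js}=\av{K\tanh B\cdot\tilde J\tanh H^-}=O(\lambda^2\sqrt m\cdot\sqrt\lambda\,\|\tilde J\|_F),
\]
and
\begin{equation}
A_1\simeq-\half\|\tilde J\|_F^2. \label{A1}
\end{equation}

\paragraph{The pair term.}
Decompose $u=\zeta+p+\hat K^Tr$, with
\[
\zeta=\hat K^T(s^+-\tanh H),\qquad p=Z\sigma+\hat B-\hat K^T\tilde Js .
\]
Here $\av{|\hat K^Tr|^2}=O(\lambda^8m)$, and $\zeta$ and $p$ are uncorrelated. In operator norm, $\Cov\zeta=\hat G+O(\lambda^4)$ and $\Cov p=Q+O(\lambda^{5/2})$. By (\ref{small}), $\tr RQ=\tr R(Q-\lambda^2I)$ is negligible. Hence $\av{u^TRu}\simeq\tr R\hat G=\|R\|_F^2$.

It remains to control $\tilde r=\bar\mu-u$. The row sums of $Y\circ Y$ are $O(\lambda)$ and its column sums are $O(g^2)$, so $\|Y\circ Y\|^2=O(\lambda^4)$. Then (\ref{cub}) gives $\|\Cov\tilde r\|=O(\lambda^3)$. This makes $\av{\tilde r^TR\tilde r}$, $\av{\tilde r^TRp}$ and $\av{\tilde r^TR\hat K^Tr}$ negligible. For $\av{\tilde r^TR\zeta}$ we first average over the single spin $s_i^+$:
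\begin{align*}
\av{(s_i^+-\tanh H_i)\tilde r_a}&=-\hat K_{ia}\av{(1-\tanh^2H_i)\bar\mu_a^2}+O(\hat K_{ia}^2)\\
&=-\hat K_{ia}[\av{\bar\mu_a^2}+O(\lambda^4)].
\end{align*}
Multiplying by $(\hat KR)_{ia}$ and summing gives
\[
\av{\tilde r^TR\zeta}=-\sum_a(R^2)_{aa}\av{\bar\mu_a^2}+O(\lambda^6m).
\]
This is negligible because $\av{\bar\mu_a^2}=O(\lambda)$. Hence
\begin{equation}
A_2\simeq-\half\|R\|_F^2. \label{A2}
\end{equation}

\paragraph{The single-unit terms.}
Since $|\tanh y|\le|y|$, dropping $\hat K^Tr$ from $u$ changes $A_3$ by $O(\sqrt{\lambda m}\sqrt{\lambda^8m})$, which is negligible. Given the past, $\zeta_a$ is a sum of independent centered terms. Its variance is $\hat G_{aa}-\beta_a$, where
\[
\beta_a=\sum_i\hat K_{ia}^2\tanh^2H_i=O_*(\lambda^4).
\]
Lindeberg's argument replaces $\zeta_a$ by a Gaussian at a cost $O(n^{-1/4})$ per unit. Define
\[
\psi(v)=\int Dx\,\log\cosh(\sqrt v\,x)=\tfrac12v-\tfrac14v^2+\tfrac13v^3+O(v^4).
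\]
By the heat equation, the Gaussian average of $\log\cosh(y+\sqrt v\,x)$ is $\psi+\psi'y^2+\frac16\psi''y^4+O(y^6)$. Now $p_a=O_*(\lambda)$, and $\sum_a\av{\beta_a}=\sum_i\hat k_i\av{\tanh^2H_i}\simeq0$ by (\ref{diag}). Therefore
\[
\sum_a\av{\log\cosh u_a}\simeq\sum_a\big[\psi(\hat G_{aa})+\psi'(\hat G_{aa})\av{p_a^2}-\tfrac1{12}\av{p_a^4}\big].
\]

Write $p=Z(\sigma-\tanh B)+\hat B+w$, where $w=Z\tanh B-\hat K^T\tilde Js$ has components $O_*(\lambda^2)$. Given $s^-$ and $s$, the components of $\sigma-\tanh B$ are independent and centered. Their variances are $1+O_*(g^2)$ and their fourth cumulants are $-2+O_*(g^2)$. Thus
\begin{align*}
\av{p_a^2}&=Q_{aa}+\av{(\hat B_a+w_a)^2}+O(\lambda^5),\\
\av{p_a^4}&=3Q_{aa}^2-2\sum_bZ_{ab}^4+O(\lambda^{9/2}).
\end{align*}

The terms of $A_3$ that contain $\hat B$ or $w$ add up, apart from $O(\lambda^{9/2}m)$, to
\[
\av{\hat B\cdot w}+\half\av{|w|^2}-\half\sum_a\hat G_{aa}\av{\hat B_a^2}.
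\]
Both $\av{|w|^2}=O(\lambda^5m+\lambda\|\tilde J\|_F^2)$ and $\av{\hat K\hat Ls^-\cdot\tilde Js}=O(\sqrt\lambda\,\|\hat K\hat L\|_F\|\tilde J\|_F)$ are negligible. So $\av{\hat B\cdot w}\simeq\tr[(\hat K\hat L)^TKL]$. The last sum is $\simeq\|\hat K\hat L\|_F^2$, because $\tr(R\hat L\hat L^T)=O(\lambda^3\sqrt{m\Xi})$. Together these terms are $\simeq-\half\|\hat K\hat L-KL\|_F^2$.

The other terms of $A_3$ are
\begin{equation}
\half\tr Q-\tfrac14\sum_a\hat G_{aa}^2+\tfrac16\sum_{ab}Z_{ab}^4+\sum_a\chi(\hat G_{aa},Q_{aa}), \label{rest}
\end{equation}
where $\chi(v,y)=\psi(v)-\half v+\frac14v^2+(\psi'(v)-\half)y-\frac14y^2$. At $(\lambda,\lambda^2)$ we have $\partial_v\chi=\half\lambda^2+O(\lambda^3)$ and $\partial_y\chi=-\half\lambda+O(\lambda^2)$. In the admissible range $\partial_v^2\chi=O(\lambda)$, and the other second derivatives are bounded. By (\ref{small}), the last sum in (\ref{rest}) is therefore $\simeq\half\lambda(\lambda\tr\hat G-\tr Q)$. Now use the identity
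\[
2\tr Q=\|\hat G\|_F^2+\|G\|_F^2-e^2 .
\]
It shows that $2(\lambda\tr\hat G-\tr Q)=e^2-\|\hat G-\lambda I\|_F^2+\text{const}$, so that sum is $\simeq0$. It also turns the first two terms of (\ref{rest}) into $\frac14\|R\|_F^2-\frac14e^2+\text{const}$. Finally, (\ref{small}) gives $\sum Z_{ab}^4=\lambda^4\sum V_{ab}^4+O(\lambda^3\sqrt{m\Xi})$.

Adding (\ref{A1}) and (\ref{A2}), we have proved that, uniformly over admissible networks,
\begin{equation}
\boxed{\begin{aligned}
A=A_0&-\half\|\tilde J\|_F^2-\half\|\hat K\hat L-KL\|_F^2-\tfrac14e^2\\
&-\tfrac14\|R\|_F^2+\tfrac16\lambda^4\sum_{ab}V_{ab}^4+O(\sqrt\lambda\,\Xi),
\end{aligned}} \label{exp}
\end{equation}
where $A_0$ does not depend on the trial network. The first line is unchanged by rotations of the hidden units. On the second line, the quartic term rewards the true orientation, while the term in $R$ rewards orthogonal coupling vectors.

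\subsection{Reduction to a choice of basis}

For an orthogonal matrix $V$ let
\begin{equation}
q=\frac1m\sum_{ab}V_{ab}^4,\qquad \omega=\frac1m\|\off(V^TWV)\|_F^2,\qquad F(V)=\kappa q-\omega .
\end{equation}
Consider any admissible network that scores at least as well as the true one. By (\ref{exp}) it has $\Xi=O(\lambda^4m)$, and so $\varepsilon_J=O(g^2)$. By (\ref{geo}), $e+\|R\|_F\ge\lambda\sqrt{\gamma m\omega}$, whence $e^2+\|R\|_F^2\ge\half\lambda^2\gamma m\omega$. Therefore
\begin{equation}
A\le A_0+\tfrac18\lambda^2\gamma m\,[F(V)+o(1)]-\half\|\hat K\hat L-KL\|_F^2 . \label{up}
\end{equation}

Conversely, let $V$ be any orthogonal matrix chosen as a function of $W$. Take
\[
\hat G=V^TGV-\half\off(V^TGV),\qquad \Theta=G^{-1/2}V\hat G^{1/2},
\]
and use the network $(J,K\Theta,\Theta^{-1}L)$. Both $\|\Theta\|$ and $\|\Theta^{-1}\|$ are $1+O(\sqrt\gamma)$. Given $G$, each column of $K\Theta=UV\hat G^{1/2}$ has a uniformly random direction, so all the entries are $O(\sqrt{n^{-1}\log n})$. The network is thus admissible. Its rotation is $V$, and $e=\|R\|_F=\half\lambda\sqrt{\gamma m\omega}$. It therefore attains
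\begin{equation}
A=A_0+\tfrac18\lambda^2\gamma m\,[F(V)+o(1)]. \label{low}
\end{equation}

To translate back to errors, let $d=m^{-1}\min_P\|V-P\|_F^2$. Whenever $e^2=O(\lambda^4m)$, (\ref{geo}) gives $\|\hat K-KV\|_F=o(1)\|K\|_F$, and hence $\varepsilon_K=d+o(1)$. Suppose also that $\|\hat K\hat L-KL\|_F^2=o(1)\lambda^4m$. Then the identity
\[
K(V\hat L-L)=(\hat K\hat L-KL)-(\hat K-KV)\hat L
\]
gives $\|\hat L-V^TL\|_F=o(1)\|L\|_F$, and hence $\varepsilon_L=d+o(1)$. Moreover,
\begin{equation}
2(1-q^{1/4})\le d\le2(1-q). \label{dq}
\end{equation}
The first inequality is H\"older's. For the second, Birkhoff's theorem writes $V\circ V$ as a mixture of permutation matrices. So some permutation $\pi$ has $\sum_b|V_{\pi(b)b}|\ge\sum_bV_{\pi(b)b}^2\ge mq$.

\section{Competing bases for the hidden units}

The true units correspond to $V=I$, with $q=1$ and $\omega=1+o(1)$. The principal components correspond to an eigenbasis of $W$, with $\omega=0$. We now ask what compromises between them are possible.

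\subsection{Bounds for arbitrary bases}

We use L\'evy concentration \cite{Meckes}: a $1$-Lipschitz function on the unit sphere of $\mathbb R^m$, or on $SO(m)$ with the Frobenius metric, deviates from its mean by more than $t$ with probability at most $Ce^{-cmt^2}$. We apply it conditionally on the spectrum of $W$.

First, let $f$ be continuous near $[-2,2]$ and let $\delta>0$. Then there is a $\theta>0$ such that, eventually,
\begin{equation}
\Big\|f(W)_{\cS\cS}-I\int f\,d\nu\Big\|\le\delta\quad\text{for all index sets with }|\cS|\le\theta m. \label{sparse}
\end{equation}
To see this, apply concentration to $w^Tf(W)w$ on a $\frac14$-net of the unit vectors supported in each $\cS$. Altogether there are $\exp[O(m\theta\log(1/\theta))]$ such vectors. The same $\theta$ can be chosen for a compact family of functions. In particular, $W_{aa}=o(1)$ and $(W^2)_{aa}=1+o(1)$, uniformly in $a$.

Second,
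\begin{equation}
\tr(WEWE)\ge-o(1)\,m\quad\text{for all diagonal $E$ with $\|E\|\le1$}. \label{free}
\end{equation}
All off-diagonal $W_{ab}^2$ have the same mean, which is $O(1/m)$, so the mean of the trace is at least $-O(1)$. The trace is an $O(\sqrt m)$-Lipschitz function of the eigenvector matrix. A deviation $\delta m$ thus has probability at most $Ce^{-c\delta^2m^2}$, which permits a union bound over a $\delta$-grid of matrices $E$.

Now take a unit vector $v$. Let $E=v^TWv$, $\varsigma^2=|Wv|^2-E^2$ and $\rho^2=\sum_{a\in\cS}v_a^2$. Then $\rho=w\cdot v$ for a unit vector $w$ supported in $\cS$. For any $\Phi$ positive on the spectrum, Cauchy--Schwarz gives
\[
\rho^2\le[w^T\Phi(W)^{-1}w]\,[v^T\Phi(W)v],
\]
and (\ref{sparse}) evaluates the first factor. We make two choices, each with a small $\delta'>0$.

The first choice is the one that proves Carlson's inequality \cite{Carlson}: $\Phi=(x-E)^2+\eta^2$, with $\eta=\varsigma+\delta'$. The density of $\nu$ is at most $1/\pi$, so $\int d\nu/\Phi\le1/\eta$. The second factor is at most $2\eta^2$.

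The second choice is $\Phi=1-\alpha x+\alpha^2$, with $\alpha$ the point of $[-1+\delta',1-\delta']$ nearest to $E/2$. Here $1/\Phi$ is the generating function of the orthonormal (Chebyshev) polynomials of $\nu$, so
\begin{equation}
\int\Phi^{-1}d\nu=1,\qquad \int\Phi^{-2}d\nu=(1-\alpha^2)^{-1}. \label{cheb}
\end{equation}
The second factor is $1-E^2/4+(\alpha-E/2)^2$.

We conclude that for every $\delta>0$ there is a $\theta>0$ such that, eventually,
\begin{equation}
\rho^2\le2\varsigma+\delta,\qquad E^2\le4(1-\rho^2)+\delta \label{unc}
\end{equation}
for all unit vectors $v$ and all $|\cS|\le\theta m$.

If $\cS$ holds the $\lfloor\theta m\rfloor$ largest components of $v$, then $\sum_av_a^4\le\rho^4+1/(\theta m)$. Apply this to the columns $v_b$ of $V$, for which
\[
m\omega=\sum_b\varsigma_b^2=\tr W^2-\sum_bE_b^2 .
\]
Since $\delta$ is arbitrary, we obtain, uniformly over orthogonal matrices,
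\begin{equation}
\omega\ge\tfrac14q-o(1),\qquad 1-\omega\le4(1-q)+o(1). \label{global}
\end{equation}

\subsection{Bases close to the true one}

The bounds (\ref{global}) treat each column separately. Near the identity we can also account for the fact that moving one column forces the others to move. Define
\begin{equation}
\kappa_c=\max_{0\le\rho<1}\frac{4(1-\rho^2)}{1-\rho^4+4(1-\rho)}\approx1.0409 . \label{kc}
\end{equation}
The maximum is attained where $\rho(1+\rho)^2=2$. We show that for every $\kappa'>\kappa_c$ there is a $d_0>0$ such that
\begin{equation}
1-\omega\le\kappa'(1-q)+o(1)\quad\text{uniformly over $V$ with }d\le d_0 . \label{local}
\end{equation}

Permute the columns and change their signs so that the nearest $P$ is $I$. With ${\bf e}_b$ the coordinate vectors, put $l_b=1-V_{bb}=\half|v_b-{\bf e}_b|^2$, so that $\sum l_b=\half md$. Fix a small $\delta$ and let $\cS=\{b:l_b>\delta^2\}$. Then $|\cS|\le md/\delta^2$. If $d_0$ is small enough, (\ref{sparse}) for $f(x)=x$ and (\ref{unc}) hold with tolerance $\delta^3$ for sets of size $|\cS|+1$. In this subsection, $\approx$ and $\gtrsim$ allow errors $O(\delta md)+o(1)m$.

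Let $Y=V_{\cS^c\cS^c}$, and for $b\in\cS$ let $\rho_b^2=\sum_{a\in\cS}V_{ab}^2$. Off-diagonal entries in rows outside $\cS$ have $V_{ab}^2\le2\delta^2$. So for $b\in\cS$ we have $\sum_aV_{ab}^4\le\rho_b^4+4\delta^2l_b$. For $b\notin\cS$ we have $\sum_aV_{ab}^4\le1-4l_b+10l_b^2$. Hence
\begin{equation}
m(1-q)\gtrsim\sum_{b\in\cS}(1-\rho_b^4)+4\big(|\cS^c|-\|Y\|_*\big)+4\big(\|Y\|_*-\tr Y\big). \label{three}
\end{equation}
The two diagonal blocks of an orthogonal matrix have the same singular values, apart from those equal to $1$. Also, a trace norm is at most the sum of the column lengths. Therefore
\begin{equation}
|\cS^c|-\|Y\|_*=|\cS|-\|V_{\cS\cS}\|_*\ge\sum_{b\in\cS}(1-\rho_b). \label{CS}
\end{equation}

For the last term of (\ref{three}), let $W'=W_{\cS^c\cS^c}$ and $E=\diag(E_b)_{b\notin\cS}$. For $b\notin\cS$,
\[
E_b=2{\bf e}_b^TW(v_b-{\bf e}_b)+O(l_b)+o(1),
\]
so $E_b=O(\sqrt{l_b})+o(1)$. Applying (\ref{sparse}) to $\cS\cup\{b\}$ shows that the part of $W{\bf e}_b$ in $\cS$ has length at most $\delta^3$. Thus
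\begin{equation}
[W'(Y-I)]_{bb}=\half E_b+O(\delta\sqrt{l_b})+o(1). \label{Eb}
\end{equation}

The antisymmetric matrix $\Omega=\half(W'E-EW')$ has norm $O(\delta)$. Extending $E$ by zero on $\cS$ and using (\ref{free}), we find
\[
\|\Omega\|_F^2\le\half\tr(W^2E^2)-\half\tr(WEWE)\le\half\tr E^2+o(1)m .
\]
Furthermore,
\[
\tr(\Omega^TY)=\tr[EW'(Y-I)]-\half\tr[(W'E+EW')(Y-I)]\approx\half\tr E^2 .
\]
The first trace here is given by (\ref{Eb}). The second is $O(\delta md)$, because the symmetric part of $I-Y$ is positive semidefinite with trace at most $\half md$.

Since $\exp(-\Omega)$ is orthogonal, $\|Y\|_*\ge\tr[\exp(-\Omega)Y]$. Replacing $Y$ by $I$ in the terms of second and higher order in $\Omega$ costs $O(\|\Omega\|\|\Omega\|_F\|Y-I\|_F)\approx0$. Hence
\[
\|Y\|_*-\tr Y\gtrsim\tr(\Omega^TY)-\half\|\Omega\|_F^2\gtrsim\tfrac14\tr E^2 .
\]
Insert this and (\ref{CS}) in (\ref{three}). Using (\ref{unc}), (\ref{kc}) and $\kappa_c>1$, we get
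\[
m(1-q)\gtrsim\sum_{b\in\cS}[1-\rho_b^4+4(1-\rho_b)]+\sum_{b\notin\cS}E_b^2\gtrsim\frac{m(1-\omega)}{\kappa_c}.
\]
As $d\le2(1-q)$, taking $\delta$ small proves (\ref{local}).

\subsection{Trial bases}

Let $f$ be continuous near $[-2,2]$, with $\int f^2d\nu=1$. Let $\Pi$ consist of the first $k=\lfloor\theta m\rfloor$ columns of $I$. The matrix
\[
V_1=f(W)\Pi\,[\Pi^Tf(W)^2\Pi]^{-1/2}
\]
has orthonormal columns. Given $\delta$, choose $\theta$ small. By (\ref{sparse}), the matrices $\Pi^TV_1$, $V_1^TWV_1$ and $V_1^TW^2V_1$ are then within $\delta$ in operator norm of the identity times $\int f\,d\nu$, $\int xf^2d\nu$ and $\int x^2f^2d\nu$, respectively. We complete $V_1$ to an orthogonal matrix in two ways.

First take $f\propto(x^2+\eta^2)^{-1}$. As $\eta\to0$, $(\int f\,d\nu)^2\sim2\eta$ and $\int x^2f^2d\nu\sim\eta^2$. Complete $V_1$ by an eigenbasis of the compression of $W$ to the orthogonal complement. All off-diagonal entries of $V^TWV$ then lie in its first $k$ rows or columns, so $m\omega\le2\tr V_1^TW^2V_1$. Thus
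\[
F\ge\theta\Big[\kappa\Big(\int f\,d\nu\Big)^4-2\int x^2f^2d\nu-O(\delta)\Big]-o(1).
\]
The first two terms in the bracket add up to $(4\kappa-2)\eta^2$ to leading order. Choosing first $\eta$ and then $\delta$ small gives
\begin{equation}
\max F\ge\text{const}>0\qquad\text{if }\kappa>\half . \label{trial1}
\end{equation}

Next let $\rho$ be the maximizer in (\ref{kc}), put $\alpha=\sqrt{1-\rho^2}$, and take $f=\rho/(1-\alpha x+\alpha^2)$. By (\ref{cheb}), $f$ is normalized, $\int f\,d\nu=\rho$ and $\int xf^2d\nu=2\alpha$. Complete $V_1$ arbitrarily, and rotate the new columns so that the lower right block $Y$ is positive semidefinite. The equality in (\ref{CS}) gives $\tr(I-Y)=k[1-\rho+O(\delta)]$. Hence $d\le4\theta$, and
\begin{align*}
1-q&\le\theta[1-\rho^4+4(1-\rho)+O(\delta)],\\
1-\omega&\ge\theta[4(1-\rho^2)-O(\delta)]-o(1).
\end{align*}
So, if $\kappa<\kappa_c$, then for every sufficiently small $\theta>0$ there is a basis with
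\begin{equation}
d\le4\theta,\qquad F\ge\kappa-1+\text{const}\cdot\theta, \label{trial2}
\end{equation}
where the constant is positive. The constant $\kappa_c$ in (\ref{local}) is therefore the best possible.

\subsection{Results}

We can now say what mean-field learning finds.

\begin{theorem}\label{main}
In the model of Sect.~2.1, fix $\kappa=4g^4/(3\gamma^3)>0$, and let $n\to\infty$ and then $\gamma\to0$. Let $A$ be any of the three objectives of Sect.~2.2. Every maximizer of $A$ over the admissible networks has $\varepsilon_J=O(g^2)$. Up to relative Frobenius errors $o(1)$, it has $\hat K=KV$ and $\hat L=V^TL$, where $V$ is orthogonal and $F(V)\ge\max F-o(1)$. Moreover:
\begin{itemize}
\item[(a)] If $\kappa<\frac14$, then $\varepsilon_K$ and $\varepsilon_L$ are $2+o(1)$. The inferred units are principal components, in the sense that $\omega(V)=o(1)$.
\item[(b)] If $\kappa>\frac12$, then $\varepsilon_K$ and $\varepsilon_L$ eventually lie below a constant smaller than $2$.
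\item[(c)] If $\kappa>4$, then $\varepsilon_K$ and $\varepsilon_L$ are $o(1)$.
\end{itemize}
Suppose that the maximization is restricted further to $\varepsilon_K\le\varepsilon_0$, with a fixed $\varepsilon_0\in(0,\infty]$.
\begin{itemize}
\item[(d)] If $\kappa<\kappa_c$, then for every $\varepsilon_0$ the errors $\varepsilon_K$ of all maximizers eventually exceed a positive constant.
\item[(e)] If $\kappa>\kappa_c$ and $\varepsilon_0$ is small enough, depending only on $\kappa$, then all maximizers have $\varepsilon_J,\varepsilon_K,\varepsilon_L=o(1)$.
\end{itemize}
Finally, for every $\kappa>0$, all maximizers of $A+\frac14\|\off(\hat K^T\hat K)\|_F^2$ over the admissible networks have $\varepsilon_J,\varepsilon_K,\varepsilon_L=o(1)$.
\end{theorem}

\noindent\emph{Proof.}
The true network is always among the competitors, so (\ref{up}) applies to every maximizer of $A$. For the unrestricted problem, compare it with (\ref{low}) at a maximizer of $F$. This gives $F(V)\ge\max F-o(1)$ and $\|\hat K\hat L-KL\|_F^2=o(1)\lambda^4m$. The opening statements follow from Sect.~3.3, and $\varepsilon_K$ and $\varepsilon_L$ are both $d+o(1)$. By (\ref{dq}), it remains to estimate $q$.

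For (a), an eigenbasis shows that $\max F\ge0$, while (\ref{global}) gives $F\le(\kappa-\frac14)q+o(1)$. So $q=o(1)$, and then $\omega=o(1)$. For (b), combine $\kappa q\ge F$ with (\ref{trial1}).

For the next three parts write
\begin{equation}
F=\kappa-1+(1-\omega)-\kappa(1-q), \label{Fid}
\end{equation}
and note that $F(I)=\kappa-1+o(1)$. In (c), the second bound in (\ref{global}) gives $(\kappa-4)(1-q)\le o(1)$.

In (d), the network built from (\ref{trial2}) is allowed when $4\theta<\varepsilon_0$. So the maximizer has $F(V)-\kappa+1$ bounded below by a positive constant. By (\ref{Fid}) and (\ref{global}), the same is true of $1-q$.

In (e), choose $\kappa_c<\kappa'<\kappa$ and $\varepsilon_0<d_0$. Compare (\ref{up}) with (\ref{low}) at the identity, using (\ref{local}) and (\ref{Fid}). This gives both $1-q=o(1)$ and $\|\hat K\hat L-KL\|_F^2=o(1)\lambda^4m$.

In the last statement, the added term cancels $-\frac14\|R\|_F^2$ in (\ref{exp}). Comparison with the true network then gives
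\[
\half\|\tilde J\|_F^2+\half\|\hat K\hat L-KL\|_F^2+\tfrac14e^2+\tfrac16\lambda^4m(1-q)=O(\lambda^{9/2}m).
\]
By Sect.~3.3, all three errors are $o(1)$. \hfill$\square$

\medskip
In terms of $c=g/\gamma^{3/4}$, the values $\kappa=\frac14$, $\frac12$, $\kappa_c$ and $4$ correspond to $c\approx0.658$, $0.783$, $0.940$ and $1.316$. Parts (b) and (d) together show that recovery is partial throughout $\frac12<\kappa<\kappa_c$.

\section{Discussion}

In the regime we have studied, the mean-field optimum always has the right visible couplings, the right subspace of hidden inputs and the right product $KL$. What it can get wrong is the division of that subspace into neurons. The evidence for the true division is of order $\lambda^4$ per hidden unit, and the cost that factorization attaches to it is of order $\lambda^2\gamma$. Their balance produces the exponent $3/4$. It also explains why the method fails at weak coupling, where the approximation to the log likelihood is most accurate: the evidence decreases faster than the error does.

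Tyrcha and Hertz expected the mean square errors to level off at values inversely proportional to the number of hidden units. For $\kappa<\frac14$ the error per element of $K$ is asymptotically $2g^2/m$. This has the expected form, but it is also the error of an unrelated network drawn from the same ensemble. The data are not at fault, since the corrected objective recovers the units from the same recordings. The correction adds $\hat K\off(\hat K^T\hat K)$ per time step to the learning rule for $\hat K$. It is the leading part of a TAP term \cite{TAP}, of the kind anticipated in \cite{TH}.

Their two large simulations correspond to $\kappa\approx85$, where all errors fell rapidly with the data length, and to $\kappa=\frac43$, where those on the hidden couplings did not. The second value lies within our transition window $\frac14\le\kappa\le4$. This is only suggestive, because neither simulation is in our limit.

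Several questions remain. The local threshold $\kappa_c$ is exact, but for the global maximum we have only placed the onset of recovery between $\frac14$ and $\frac12$, and its completion between $\kappa_c$ and $4$. Closing these gaps is now a problem about the single random function $F$. Our statements concern maxima over the class (\ref{adm}), and say nothing about the path that the EM iteration takes. Finite recordings, hidden fractions of order one and connections among the hidden units all require further work.

\end{document}
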